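\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{tgpagella}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Sharp Zigzag Thresholds for the Vasc and Shapiro Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every positive counterexample to the Vasc cyclic
inequality, in any number of variables, has six consecutive steps that
alternately rise and fall. Every positive counterexample to Shapiro's
cyclic inequality has sixteen. Both numbers are optimal: for a pattern
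of ascents and descents with at least $300$ descents, each inequality
holds on all tuples of that pattern if and only if the pattern has no
zigzag of the stated length. We also bound the amount of failure by a
constant times the number of such zigzags, and find the best constant
in both cases. The proof cuts the cycle into alternating blocks and
minimizes an energy on each block. A summation identity treats positive
minimizers, and a one-parameter recurrence treats minimizers with zeros.
The few numerical evaluations can be repeated on a calculator.
\end{abstract}

\section{Setup}

\subsection{Convention}

For $n\geq3$ and $x\in\R_{>0}^n$, with indices modulo $n$, put
\begin{equation}\label{eq:sums}
 C_n(x)=\sum_{i=0}^{n-1}\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}},
 \qquad
 S_n(x)=\sum_{i=0}^{n-1}\frac{x_i}{x_{i+1}+x_{i+2}}-\frac n2.
\end{equation}
The Vasc inequality is $C_n\geq0$, and Shapiro's inequality is $S_n\geq0$.

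Step $i$ is a \emph{descent} if $x_i>x_{i+1}$ and an \emph{ascent} if
$x_i<x_{i+1}$. A \emph{zigzag of length $\ell$} consists of $\ell$
consecutive steps of the periodic sequence that are alternately ascents
and descents, beginning with either. Let $Z_\ell(x)$ be the number of
indices modulo $n$ at which such a zigzag starts. A \emph{peak} is a
maximal run of equal entries that exceeds both its neighbors.

A \emph{pattern} $\sigma$ labels each of the $n$ steps as an ascent or
a descent, using both labels. The positive tuples with pattern $\sigma$
form a nonempty open cone $\Omega_\sigma$.

\subsection{Related work}

The Vasc inequality holds on the whole orthant exactly for
$n=3,4,5,7,9,11$. Guo, Qiu, Cao, and Feng~\cite{guo9} prove the case
$n=9$ and record the earlier cases and counterexamples. Xu and
Yu~\cite{xuyu} prove the case $n=11$ by certifying each of the $10!$
normalized orderings, or rank words, of the variables. An independent
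proof is given in~\cite{guo11}. For $n\geq12$ some orderings carry
counterexamples. We ask how far the inequality survives in these lengths
when the order of adjacent variables is prescribed.

Shapiro's inequality~\cite{shapiro} holds exactly for even $n\leq12$
and odd $n\leq23$; see Godunova and Levin~\cite{gl}, Bushell and
McLeod~\cite{bm}, Troesch~\cite{troesch89}, and the survey
in~\cite{mpf}. It is a classical observation that it holds in every
length for monotone tuples. This is the closest earlier result known
to us. Drinfeld~\cite{drinfeld} and Elbert~\cite{elbert} found the best
bounds linear in $n$, which give $S_n\geq-0.00544n$ and
$C_n\geq-0.02199n$. (Elbert's sum is $C_n+n$ with the variables
reversed.) These bounds do not decide the sign on any cone.

Three ideas below have precedents in this literature. Rearrangement of
the ratios $x_i/x_{i+1}$ underlies Drinfeld's proof. Excluding interior
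minimizers and then splitting at the zeros is the usual approach to
Shapiro's sum, based on a theorem of Nowosad~\cite{nowosad}.
Troesch~\cite{troesch80} studied the stationarity equations by shooting.
Our block energy has end constraints and a logarithmic term, so we
replace Nowosad's theorem by a direct argument.

\subsection{Statement}

Set
\[
 \gamma_C=\frac{1-\log2}{4}=0.076713\ldots,\qquad
 \gamma_S=\frac{1-3\log(4/3)}{8}=0.017119\ldots.
\]

\begin{theorem}\label{thm:main}
For every $n\geq3$ and every $x\in\R_{>0}^n$,
\begin{equation}\label{eq:main}
 C_n(x)\geq-\gamma_C\,Z_6(x),\qquad
 S_n(x)\geq-\gamma_S\,Z_{16}(x).
\end{equation}
In neither inequality does a smaller constant work for all $n$.
\end{theorem}

In particular, each inequality holds in every length when the
corresponding zigzag is absent. The next theorem shows that $6$ and $16$
cannot be increased. It decides all but $O(n^{299})$ of the $2^n-2$
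patterns.

\begin{theorem}\label{thm:patterns}
Let $\sigma$ be a pattern with at least $300$ descents.
\begin{enumerate}
 \item $C_n\geq0$ throughout $\Omega_\sigma$ if and only if $\sigma$
 has no zigzag of length $6$.
 \item $S_n\geq0$ throughout $\Omega_\sigma$ if and only if $\sigma$
 has no zigzag of length $16$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:peaks}
A positive tuple with $C_n<0$ has at least three peaks. If $n\neq14$,
a positive tuple with $S_n<0$ has at least eight peaks. Both bounds are
attained for every $n\geq308$.
\end{corollary}

\subsection{Proof strategy}

Section~\ref{sec:reduction} cuts the cycle wherever alternation stops
and bounds the cyclic sum below by the energies of the pieces.
Section~\ref{sec:positive} shows that an alternating positive critical
point has nonnegative energy. Section~\ref{sec:zeros} shows that an
alternating minimizer with zeros vanishes at every second entry, apart
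from a short head and a short tail, and estimates these two parts.
Section~\ref{sec:examples} constructs counterexamples at the thresholds,
and Section~\ref{sec:assembly} completes the proofs.

\section{Reductions}\label{sec:reduction}

\subsection{One expression for both sums}

We treat the two sums together, with the following parameters:
\[
\begin{array}{c|cccc}
 F&\mu&\lambda=1-\mu/2&\gamma&\ell\\ \hline
 C_n&1&1/2&\gamma_C&6\\
 S_n&1/2&3/4&\gamma_S&16
\end{array}
\]
In both cases
\begin{equation}\label{eq:gamma}
 p-1-\lambda\log p\geq-2\gamma\qquad(p>0),
\end{equation}
with equality at $p=\lambda$. The sum $F$ equals $\sum_i t_i$, where
the summand \emph{centered} at $x_i$ is
\[
 t_i=\frac{x_{i-1}+(1-2\mu)x_i}{x_i+x_{i+1}}-(1-\mu).
\]
This also defines $F$ for nonnegative tuples with no two adjacent zeros.
If $x_i>0$, then $t_i=f(x_{i-1}/x_i,\,x_i/x_{i+1})$, where
\[
 f(a,b)=(a+1-2\mu)g(b)-(1-\mu),\qquad
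 g(b)=\frac b{1+b},\qquad g(\infty)=1.
\]
We call $x_i/x_{i+1}$ the \emph{ratio} of step $i$. Direct expansion
gives $f(1,1)=0$ and
\begin{equation}\label{eq:cut}
 f(a,b)=f(a,1)+f(1,b)+(a-1)\bigl(g(b)-\tfrac12\bigr).
\end{equation}

\subsection{Blocks and cuts}

\begin{definition}
A \emph{block of length $L\geq1$} is a nonnegative list
$(x_1,\ldots,x_{L+1})$ with positive end entries and no two adjacent
zeros. With $x_0=x_1$ and $x_{L+2}=x_{L+1}$, its \emph{energy} is
\[
 E(x)=\sum_{i=1}^{L+1}t_i-\lambda\log\frac{x_1}{x_{L+1}}.
\]
It is \emph{alternating} if its $L$ steps form a zigzag. It is a
\emph{minimizer} if it has least energy among all blocks of length $L$.
\end{definition}

An entry $x_m$ of a cyclic tuple, or an inner entry of a block, is a
\emph{cut point} if $(x_{m-1}-x_m)(x_m-x_{m+1})\geq0$. A cut point is
necessarily positive. Cutting there makes it the last entry of one
block and the first entry of the next.

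\begin{lemma}[Cutting]\label{lem:cut}
Cut a cyclic tuple or a block at a nonempty set of cut points. The
energies of the resulting blocks sum to at most $F(x)$ or $E(x)$,
respectively. Equality holds if each chosen point equals one of its
neighbors.
\end{lemma}
\begin{proof}
The logarithms telescope. At a cut point, the summand $f(a,b)$ is
replaced by $f(a,1)+f(1,b)$. The last term of~\eqref{eq:cut} is
nonnegative there, and it vanishes if $a=1$ or $b=1$.
\end{proof}

For a block, introduce
\[
 s_i=x_i+x_{i+1},\quad u_i=\frac{x_i-x_{i+1}}{s_i}\quad(0\leq i\leq L+1),
 \qquad \rho_i=\frac{s_i}{s_{i+1}}\quad(0\leq i\leq L).
\]
Then $u_0=u_{L+1}=0$ and $t_{i+1}=\rho_i-1-\mu u_{i+1}$, so
\begin{equation}\label{eq:energy}
 E=\sum_{i=0}^{L}(\rho_i-1-\lambda\log\rho_i)-\mu\sum_{i=1}^{L}u_i.
\end{equation}

\begin{lemma}\label{lem:exist}
A minimizer exists for every $L$.
\end{lemma}
\begin{proof}
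Normalize $x_1=1$. Since $|u_i|\leq1$, an upper bound on
\eqref{eq:energy} confines every $\rho_i$, and hence every $s_i$, to a
compact subset of $(0,\infty)$. Thus the sublevel sets of $E$ are compact.
\end{proof}

\section{Block energy estimates}\label{sec:blocks}

\subsection{Positive blocks}\label{sec:positive}

Throughout this subsection, $x$ is a positive alternating minimizer.
Unmarked sums run over $0\leq i\leq L$. Put
\[
 d_i=1-\rho_i,\qquad A_i=1-u_i,\qquad B_i=1+u_{i+1}=\rho_iA_i,
 \qquad \delta_i=u_i-u_{i+1}=2-A_i-B_i.
\]
We omit the subscript $i$ when no other index is meant.

\subsubsection{A summation identity}

Up to scale, $u_1,\ldots,u_L\in(-1,1)$ are free coordinates on positive
blocks, and $\rho_i=(1+u_{i+1})/(1-u_i)$. Differentiating
\eqref{eq:energy} gives
\begin{equation}\label{eq:el}
 d_i(1+u_i)+d_{i-1}(1-u_i)=\mu u_i^2\qquad(1\leq i\leq L).
\end{equation}
Define $d_{-1}=-d_0$, $d_{L+1}=-d_L$, and $\rho_{-1}=1-d_{-1}$.
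Then~\eqref{eq:el} also holds for $i=0$ and $i=L+1$.

\begin{lemma}\label{lem:identity}
One has $12E\geq\sum d_i^2K_i$, where
\begin{equation}\label{eq:K}
 K_i=\frac{18\lambda}{1+2\rho}+\mu A(3-B)+A+B-5
      +\frac{\mu(2-A)-\rho_{i-1}}{\rho}.
\end{equation}
\end{lemma}
\begin{proof}
Let $M=\sum d_iu_i$ and $N=\sum_{i=1}^Ld_{i-1}d_i$. Summing
\begin{equation}\label{eq:kin}
 u_i+u_{i+1}=-d_iA_i
\end{equation}
gives $2\sum u_i=M-\sum d_i$. Hence
\begin{equation}\label{eq:EM}
 E=\lambda\sum(\rho-1-\log\rho)-\tfrac\mu2M.
\end{equation}
Subtract the equations~\eqref{eq:el} at $i$ and $i+1$,
use~\eqref{eq:kin}, and divide by $A_i$. The result is
\begin{equation}\label{eq:diff}
 \mu d_i\delta_i=\rho_id_{i+1}-d_{i-1}+d_i^2\qquad(0\leq i\leq L).
\end{equation}
Note that $\sum(d_{i+1}-d_{i-1})=0$ and $1/\rho=1+d+d^2/\rho$.
Sum~\eqref{eq:diff}, first as it stands and then divided by $\rho_i$.
Also multiply~\eqref{eq:el} by $d_i+d_{i-1}$ and sum over
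$1\leq i\leq L$. These three operations give
\begin{align*}
 \mu\sum d\delta&=\sum d^2-N+d_L^2,\\
 \mu\sum d\delta/\rho&=\sum d^2\rho_{i-1}/\rho-N+d_0^2,\\
 \mu\sum d\,(u_i^2+u_{i+1}^2)&=\sum d^2(2+\delta)+2N-d_0^2-d_L^2.
\end{align*}
On adding them, $N$ and the end terms cancel. By~\eqref{eq:kin}, the
summands on the left satisfy
\begin{gather*}
 d\delta=2du_i+d^2A,\qquad d\delta/\rho=2du_i+d^2A+d^2\delta/\rho,\\
 d\,(u_i^2+u_{i+1}^2)=2du_i+d^2A(2-B)+u_i^2-u_{i+1}^2.
\end{gather*}
The last difference telescopes to zero. Therefore
\begin{equation}\label{eq:M}
 -6\mu M=\sum d^2\Bigl(\mu A(4-B)+\frac{\mu\delta}{\rho}-3-\delta
                      -\frac{\rho_{i-1}}{\rho}\Bigr).
\end{equation}
Finally,
\[
 \rho-1-\log\rho\geq\frac{3(1-\rho)^2}{2(1+2\rho)},
\]
because the difference vanishes at $1$ and has derivative
$(\rho-1)^3/\bigl(\rho(1+2\rho)^2\bigr)$. Insert this bound
and~\eqref{eq:M} into~\eqref{eq:EM}, and use $\delta/\rho=(2-A)/\rho-A$.
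\end{proof}

\subsubsection{The sign of the sum}

\begin{proposition}\label{prop:positive}
A positive alternating minimizer has $E\geq0$.
\end{proposition}
\begin{proof}
Call $i\in\{0,\ldots,L\}$ \emph{high} if $u_i\leq0\leq u_{i+1}$, and
\emph{low} if $u_i\geq0\geq u_{i+1}$. Each index has exactly one type,
and the types alternate. Equation~\eqref{eq:el} reads
\begin{equation}\label{eq:elrho}
 \rho_i(1+u_i)+\rho_{i-1}(1-u_i)=2-\mu u_i^2.
\end{equation}
Eliminating $\rho_{i-1}$ from~\eqref{eq:K} gives
\begin{equation}\label{eq:KAB}
 K_i=\frac{18\lambda A}{A+2B}+\mu A(3-B)+A+B-6+\frac2A-\frac{2\lambda}B.
\end{equation}
At $A=1$ this expression equals
\begin{equation}\label{eq:Kone}
 3-B+\frac{2\lambda(B-1)^2(2B-1)}{B(1+2B)}.
\end{equation}

\emph{High indices.} Here $1\leq A,B\leq2$. On this square
$(A+2B)^2\leq18B$, so the $A$-derivative of~\eqref{eq:KAB} satisfies
\[
 \frac{36\lambda B}{(A+2B)^2}+\mu(3-B)+1-\frac2{A^2}
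 \geq2\lambda+\mu-1=1.
\]
By~\eqref{eq:Kone}, $K_i\geq1$.

\emph{The index $0$, if it is low.} Here $A_0=1$ and $B_0=\rho_0=1+u_1$.
Equation~\eqref{eq:elrho} at $i=1$ gives $\rho_1B_0\geq1$. The index $1$
is high, so $\rho_1=B_1/A_1\leq2$ and $B_0\geq1/2$.
By~\eqref{eq:Kone}, $K_0>0$.

\emph{Low indices $i\geq1$.} Write $u=u_i=1-A\in(0,1)$. Since $i-1$ is
high, $(1+u)/2\leq\rho_{i-1}\leq1+u$. Thus~\eqref{eq:elrho} gives
\begin{equation}\label{eq:rho}
 \frac{1+(1-\mu)u^2}{1+u}\leq\rho\leq\frac{3-(2\mu-1)u^2}{2(1+u)}.
\end{equation}
In particular $\rho\geq1/2$, so $|d_i|\leq\rho$. Write
$K_i=K^*+d_{i-1}/\rho$, where $K^*$ is~\eqref{eq:K} with $\rho_{i-1}$
replaced by $1$. We claim that $K^*\geq1/4$.

For $\mu=1$,~\eqref{eq:rho} implies $\rho\leq A+1/2$. Drop the
nonnegative term $B(1-A)$ and take tangent lines at $A=1/2$:
\[
 K^*\geq\frac9{2(1+A)}+4A-5+\frac{2(1-A)}{1+2A}
 \geq(4-2A)+4A-5+\Bigl(\frac54-\frac32A\Bigr)\geq\frac14.
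\]
For $\mu=1/2$,~\eqref{eq:rho} implies $\rho\geq2/3$ and
$\frac1{1+2\rho}\geq\frac{2-A}{5-A}\geq\frac25-\frac3{20}A$. Hence
\begin{align*}
 K^*&=\frac{27}{2(1+2\rho)}-5+\frac52A+\rho A\Bigl(1-\frac A2\Bigr)
       -\frac A{2\rho}\\
 &\geq\frac25+\Bigl(-\frac{81}{40}+\frac52+\frac13-\frac34\Bigr)A
 \geq\frac25.
\end{align*}
This proves the claim.

Pair each low index $i\geq1$ with the high index $i-1$. Then
\[
 d_{i-1}^2K_{i-1}+d_i^2K_i\geq d_{i-1}^2-|d_{i-1}d_i|+\tfrac14d_i^2\geq0.
\]
Every unpaired index has $K_i>0$, so Lemma~\ref{lem:identity} gives $E\geq0$.
\end{proof}

\subsection{Blocks with zeros}\label{sec:zeros}

\subsubsection{Heads and tails}

The zeros of an alternating block divide its positive entries into runs.
The first run is the \emph{head} and the last is the \emph{tail}.

Let $b_1,\ldots,b_j$ be the ratios of the steps within the head, listed
backward from the first zero. Put $b_0=\infty$ and $b_{j+1}=1$.
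For a run that follows a zero, let $a_1,\ldots,a_k$ be the ratios of its
steps, listed forward. Put $a_0=0$. Put $a_{k+1}=1$ if the run is the
tail, and $a_{k+1}=\infty$ otherwise. We allow $j=0$ and $k=0$.
Alternation gives
\[
 b_1<1,\ b_2>1,\ b_3<1,\ldots,\qquad a_1>1,\ a_2<1,\ a_3>1,\ldots
\]
up to the indices $j$ and $k$. If the run is followed by a zero, then
$k$ is even.

Any one of these ratios can be varied alone by rescaling all later
entries. A minimizer therefore satisfies
\begin{align}
 b_r\,g(b_{r-1})+(b_{r+1}+1-2\mu)\frac{b_r}{(1+b_r)^2}&=\lambda
       &&(1\leq r\leq j),\label{eq:head}\\
 a_r\,g(a_{r+1})+(a_{r-1}+1-2\mu)\frac{a_r}{(1+a_r)^2}&=\lambda
       &&(1\leq r\leq k).\label{eq:run}
\end{align}
For the head and the tail, define
\begin{align*}
 H&=\sum_{r=0}^{j}f(b_{r+1},b_r)-\lambda\log(b_1\cdots b_j),\\
 T&=\mu+\sum_{r=0}^{k}f(a_r,a_{r+1})-\lambda\log(a_1\cdots a_k).
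\end{align*}

\begin{lemma}\label{lem:split}
Suppose a block has $z\geq1$ zeros and successive zeros are separated
by single entries. For a zero $x_m$, put $p_m=x_{m-1}/x_{m+1}$. Then
$L=j+2z+k$ and
\begin{equation}\label{eq:split}
 E=H+T+\sum_{x_m=0}(p_m-1-\lambda\log p_m).
\end{equation}
In particular, $E+\gamma L\geq(H+j\gamma)+(T+k\gamma)$.
\end{lemma}
\begin{proof}
The summand centered at a zero is $p_m-1+\mu$. Each of the $z-1$
summands centered between two zeros is $-\mu$. The remaining summands
and logarithms give~\eqref{eq:split}. Now apply~\eqref{eq:gamma}.
\end{proof}

\subsubsection{The Vasc sum}

\begin{proposition}\label{prop:vasc}
For $\mu=1$, an alternating minimizer with a zero has
$E>-\gamma(L-5)$.
\end{proposition}
\begin{proof}
We use $1/16<\gamma<1/12$.

Suppose $x_m=0$, $m+2\leq L$, and $x_{m+2}>0$. Put
$p=x_{m+1}/x_{m+3}$ and $b=x_{m+2}/x_{m+3}<1$, and note that
$g(x_{m+3}/x_{m+4})\geq1/2$. Replace $x_{m+2}$ by zero, and rescale the
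later entries so that $x_{m+3}=2x_{m+1}$. This changes only the logarithm
and $t_{m+1},t_{m+2},t_{m+3}$. The energy drops by at least
\begin{align*}
 \frac b{b+p}+\frac{p-b}{1+b}+\frac b2-\frac{1+\log2p}2
 &\geq\frac{p+b}{(1+b)^2}+\frac b2-\frac{1+\log2p}2\\
 &\geq\frac b{(1+b)^2}+\frac b2-\log(1+b)>0.
\end{align*}
The first step takes the tangent to $b/(b+p)$ at $p=1$, and the second
minimizes over $p$. The third uses
$\log(1+b)\leq\frac b2+\frac b{2(1+b)}$ and $b<1$. This contradicts
minimality. Thus Lemma~\ref{lem:split} applies, and $k\leq1$.

If $k=0$, then $T=1/2$. If $k=1$ and $v=\log a_1>0$, then
\[
 T=1-g(a_1)+\tfrac12(a_1-1-v)\geq\tfrac12-\tfrac14v+\tfrac14v^2
  \geq\tfrac12-\tfrac1{16}.
\]
In both cases $T+k\gamma\geq1/2$.

Suppose next that $j\geq3$. Put $b=b_1$, $G=g(b)$, and
$\theta=\frac12-\frac32b-b^2$. Equation~\eqref{eq:head} at $r=1$ gives
$b_2G=\frac12+G\theta$. At $r=2$ it then gives
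\[
 (1-b_3)g(b_2)=G\theta(1+b_2)=\theta\bigl(\tfrac12+G+G\theta\bigr).
\]
Since $b_3<1$, we have $\theta>0$. The right side is therefore at most
$(1-3b)(1+3b)/4$. Also $b_2\geq1/(2G)$, so $g(b_2)\geq(1+b)/(1+3b)$.
Consequently
\[
 b_3g(b_2)-\frac12\geq\frac{1-5b+9b^2+27b^3}{4(1+3b)}>0.
\]
As $b_4\geq1$, this contradicts~\eqref{eq:head} at $r=3$. Hence $j\leq2$.

If $j=0$, then $H=0$. If $j=1$, then $H\geq-2\gamma$ by~\eqref{eq:gamma}.
If $j=2$, put $p=b_2g(b_1)$ and $s=1+b_1$. Since $s+1/s-2\geq(\log s)^2$,
\[
 H=\bigl(p-1-\tfrac12\log p\bigr)+\bigl(s+\tfrac1s-2-\tfrac12\log s\bigr)
  \geq-2\gamma-\tfrac1{16}.
\]
In all cases $H+j\gamma\geq-\gamma$. Thus
$E+\gamma L\geq\frac12-\gamma>5\gamma$.
\end{proof}

\subsubsection{A recurrence for the Shapiro sum}

Let $\mu=1/2$. Define rational functions of a parameter $y$ by
$X_0=\frac14+y$, $Y_0=1$, and
\begin{equation}\label{eq:orbit}
 R_r=\tfrac34+X_rY_r,\qquad X_{r+1}=1-R_rX_r,\qquad Y_{r+1}=1-Y_r/R_r.
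\end{equation}
The functions $Y_r$ describe the head, and the functions $X_r$ describe
the other runs.

\begin{lemma}\label{lem:orbit}
The equations~\eqref{eq:head} are equivalent to
\[
 g(b_r)=Y_r(y)\quad(0\leq r\leq j+1),\qquad y=b_1.
\]
For $k\geq2$, the equations~\eqref{eq:run} are equivalent to
\[
 a_1=\frac9{16y},\qquad g(a_2)=\frac{4y}3,\qquad
 g(a_{r+3})=1-X_r(y)\quad(0\leq r\leq k-2)
\]
for some $y>0$.
\end{lemma}
\begin{proof}
Each equation determines the next ratio from the preceding ones, so it
suffices to check the stated solutions. Put
$U_r=R_r-Y_r=R_rY_{r+1}$. From~\eqref{eq:orbit},
\begin{equation}\label{eq:U}
 U_{r+1}=\tfrac34-Y_{r+1}(1-X_{r+1})=\tfrac34-U_rX_r=R_r(1-X_r).
\end{equation}
For the head, the stated values give $b_{r+1}g(b_r)=U_r$. The left side
of~\eqref{eq:head} at $r+1$ is then
\[
 U_r+U_{r+1}(1-Y_{r+1})=R_r-Y_r+(1-X_r)Y_r=\tfrac34.
\]
For a run, the equations at $r=1,2$ are immediate, and
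$a_2g(a_3)=y=U_0$. By~\eqref{eq:U}, $a_{r+3}g(a_{r+4})=U_{r+1}$.
The left side of~\eqref{eq:run} at $r+3$ is $U_{r+1}+U_rX_r=3/4$.
\end{proof}

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}l*{10}{c}@{}}
\toprule
$y$&$X_1$&$Y_1$&$X_2$&$Y_2$&$X_3$&$Y_3$&$X_4$&$Y_4$&$Y_5$&$Y_6$\\
\midrule
0   &.7500&0    &.4375&1    &.4805&.1579&.6032&.8088&.3466&.5863\\
.06 &.6714&.0566&.4709&.9282&.4410&.2181&     &     &     &     \\
.10 &.6150&.0909&.5044&.8872&.3960&.2591&.6623&.6961&.4252&.4902\\
.18 &.4926&.1525&.5935&.8151&.2677&.3393&.7749&.5964&.5080&.3494\\
.25 &.3750&.2000&.6906&.7576&.1207&.4050&.9036&.4931&.5876&     \\
\bottomrule
\end{tabular}
\caption{Values of~\eqref{eq:orbit}, rounded to four places. Blank
entries are not needed.}\label{tab:orbit}
\end{table}

\begin{lemma}[Monotonicity]\label{lem:monotone}
On $[0,1/4]$, the functions $(-1)^rX_r$ for $0\leq r\leq4$ and
$(-1)^{r+1}Y_r$ for $1\leq r\leq5$ are finite and strictly increasing.
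On $[0,0.18]$, the function $Y_6$ is finite and strictly decreasing.
\end{lemma}
\begin{proof}
Put $\alpha_r=(-1)^rX_r'$ and $\beta_r=(-1)^{r+1}Y_r'$. Differentiation gives
\begin{equation}\label{eq:tangent}
 \alpha_{r+1}=(2R_r-\tfrac34)\alpha_r-X_r^2\beta_r,\qquad
 \beta_{r+1}=\bigl(Y_r^2\alpha_r+\tfrac34\beta_r\bigr)/R_r^2.
\end{equation}
We have $\alpha_1,\beta_1>0$, and the quotient $q_r=\alpha_r/\beta_r$ obeys
\begin{equation}\label{eq:riccati}
 q_1=(1+y)^2(\tfrac54+2y),\qquad
 q_{r+1}=R_r^2\,\frac{(2R_r-\frac34)q_r-X_r^2}{Y_r^2q_r+\frac34}.
\end{equation}
Work on $[0,0.06]$ and $[0.06,0.25]$ separately, and let $1\leq r\leq3$.
If $\alpha_r,\beta_r>0$ on the interval, then $X_r$ and $Y_r$ lie between
their endpoint values in Table~\ref{tab:orbit}. This bounds $R_r$ below
and gives $\beta_{r+1}>0$. The last expression in~\eqref{eq:riccati}
increases with $q_r\geq0$. Inserting lower bounds for $q_r,R_r$ and upper
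bounds for $X_r,Y_r$ yields the following lower bounds, from left to right:
\[
\begin{array}{c|ccccccc}
 y&q_1&R_1&q_2&R_2&q_3&R_3&q_4\\ \hline
 {[0,0.06]}&1.25&0.750&0.279&1.155&0.27&0.819&0.007\\
 {[0.06,0.25]}&1.53&0.771&0.550&1.105&0.32&0.776&0.040
\end{array}
\]
Hence $\alpha_r,\beta_r>0$ for $1\leq r\leq4$, and $\beta_5>0$.

On $[0,0.18]$ we now have $0<X_4\leq0.775$, $0<Y_4\leq0.809$, and
$0<Y_5<0.51$. Thus $R_4X_4<1.07$, $X_5>-0.07$, and $R_5>0.71$.
By~\eqref{eq:tangent}, $q_5\geq-\frac43(R_4X_4)^2>-1.53$.
Therefore $Y_5^2q_5+\frac34>0$, which gives $\beta_6>0$.
\end{proof}

\subsubsection{The Shapiro sum}

\begin{proposition}\label{prop:shapiro}
For $\mu=1/2$, an alternating minimizer with a zero has
$E>-\gamma(L-15)$.
\end{proposition}
\begin{proof}
\emph{Runs after a zero.} Consider such a run with $k\geq2$. Since
$g(a_3)=\frac34-y$ and $a_3\geq1$, its parameter lies in $(0,1/4]$.
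If $k\geq5$, Lemma~\ref{lem:monotone} gives
$g(a_6)\geq1-X_3(0)>1/2$, whereas alternation requires $a_6\leq1$.
Thus $k\leq4$. The run cannot be followed by a zero, because
$g(a_3)<1$ when $k=2$ and $g(a_5)\leq1-X_2(0)<1$ when $k=4$.
So Lemma~\ref{lem:split} applies, and the tail has $k\leq4$.

\emph{The head.} Let $j\geq1$ and $y=b_1$. The first equations
in~\eqref{eq:head}, as far as they are present, give
\[
 b_2=\frac3{4y}+\frac12-\frac54y-y^2,\qquad
 b_3=V\Bigl(1+\frac1{b_2}\Bigr),\qquad
 b_4=\Bigl(\frac34-V\Bigr)\Bigl(b_3+2+\frac1{b_3}\Bigr),
\]
where $V=\frac3{16}+\frac98y+\frac{19}{16}y^2-\frac32y^3-y^4$.
The function $b_2$ decreases and $0<b_2(0.53)<1$, so $y<0.53$.
On $[0,0.53]$ the derivative $V'$ is concave and positive at both ends.
Hence $V$ and $b_3$ increase there, and $b_4$ decreases as long as
$b_3<1$ and $V<3/4$.

If $j\geq3$, then $b_3<1\leq b_4$. Since $Y_4(1/4)<1/2$, this forces
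$y<1/4$. If $j\geq5$, then $b_5<1$, so $y<0.18$ by
Lemma~\ref{lem:monotone} and Table~\ref{tab:orbit}.

If $j\geq6$, then $b_6>1$, so $y<0.1$ in the same way. In that range
$X_4\geq0.603$, $Y_4\geq0.696$, $Y_5<1/2$, and $0<Y_6\leq0.587$.
The recurrence gives $X_5\leq0.295$ and, since $R_5>0$, $X_6\geq0.735$.
But then
\[
 1+b_7=\frac{R_6}{Y_6}=X_6+\frac3{4Y_6}>2,
\]
contrary to $b_7\leq1$. Thus $j\leq5$.

\emph{The values of $H$ and $T$.} For $j=0$ we have $H=1/2$.
For $1\leq j\leq5$, evaluate the formula for $H$ along the family in
Lemma~\ref{lem:orbit}, with $b_{j+1}(y)$ in place of $1$. We use the
interval $(0,0.53]$ for $j\leq2$, the interval $(0,1/4]$ for $j=3,4$,
and $(0,0.18]$ for $j=5$. It contains the parameter of our head. On it,
$b_1,\ldots,b_{j+1}$ are finite and positive, and $b_{j+1}$ is strictly
monotone. By~\eqref{eq:head}, the partial derivatives of $H$ in
$b_1,\ldots,b_j$ vanish, so
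\[
 \frac{dH}{dy}=g(b_j)\,\frac{db_{j+1}}{dy}.
\]
Thus $H$ increases with $b_{j+1}$ along the family. Any parameter in
the interval with $b_{j+1}(y)\leq1$ gives a lower bound for our head.

The same argument applies to tails with $k=3,4$ on $(0,1/4]$, because
$dT/dy=a_k\,dg(a_{k+1})/dy$. Table~\ref{tab:values} lists suitable
parameters. For $k=0,1,2$, solving~\eqref{eq:run} directly gives
\[
 T=0,\qquad T=\tfrac14-\tfrac34\log\tfrac32,\qquad
 T=-\tfrac34\log\tfrac98,
\]
respectively, and in these cases $T+k\gamma>-0.055$.

In every case $H+j\gamma>0.316$ and $T+k\gamma>-0.059$.
Lemma~\ref{lem:split} gives
$E+\gamma L>0.257>15\gamma=0.25678\ldots$.
\end{proof}

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lllcr@{}}
\toprule
Head&$y$&$b_1,\ldots,b_j$&$b_{j+1}$&$H+j\gamma$\\
\midrule
$j=1$&.53  &.53&.97170&$.35988$\\
$j=2$&.36  &.36, 2.00373&.98882&$.32924$\\
$j=3$&.246 &.246, 3.18076, .67050&.99836&$.31996$\\
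$j=4$&.1726&.1726, 4.59977, .49725, 1.53981&.99962&$.31734$\\
$j=5$&.0927&.0927, 8.46615, .33624, 2.38578, .71909&.99988&$.31690$\\
\midrule
Tail&$y$&$a_1,\ldots,a_k$&$a_{k+1}$&$T+k\gamma$\\
\midrule
$k=3$&.175 &3.21429, .30435, 1.35294&.99750&$-.05824$\\
$k=4$&.0953&5.90241, .14556, 1.89603, .60825&.99994&$-.05812$\\
\bottomrule
\end{tabular}
\caption{Test points for Proposition~\ref{prop:shapiro}. The parameters
$y$ are exact. Computed entries are rounded to five places.}
\label{tab:values}
\end{table}

\subsection{Counterexamples at the thresholds}\label{sec:examples}

\begin{lemma}\label{lem:examples}
For each sum and each choice of first step, there is an alternating
block of length $\ell$ with $E<-0.009$ and $1<x_{\ell+1}/x_1<e^2$.
\end{lemma}
\begin{proof}
For the Vasc sum,
\begin{align*}
 E(2,1,3,0,6,0,12)&=\tfrac12\log6-\tfrac{11}{12}<-0.020,\\
 E(3,6,0,12,0,24,16)&=\tfrac12\log\tfrac{16}3-\tfrac{17}{20}<-0.013.
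\end{align*}
For the Shapiro sum, use Lemma~\ref{lem:split} with five zeros and every
$p_m=3/4$, so that $E=H+T-10\gamma_S$. Take the following heads and
tails, where the last three columns are rounded:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{cc|ccc}
 b_1,\ldots,b_j&a_1,\ldots,a_k&H&T&E\\ \hline
 \frac16,5,\frac12,\frac32&\frac94,\frac12&0.25012&-0.08834&-0.00941\\
 \frac14,3,\frac23&3,\frac13,\frac43&0.26986&-0.10862&-0.00995
\end{array}
\]
Both blocks have length $16$, and $x_{17}/x_1$ lies between $5$ and $7$.
For each sum, the first block begins with a descent and the second
with an ascent.
\end{proof}

A block whose last entry exceeds its first can be closed into a cycle
by many small descents.

\begin{lemma}[Closing]\label{lem:close}
Let a block have energy $E$ and $\tau=\log(x_{L+1}/x_1)>0$, and let
$m\geq10\tau$ be an integer. Close the block into a cycle by adding
$m$ steps of ratio $e^{\tau/m}$ and any number of steps of ratio $1$,
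in any order such that the first and last added steps have ratio $1$.
The resulting tuple satisfies $F\leq E+0.6\,\tau^2/m$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cut}, $F=E+E'$, where $E'$ is the energy of the block
of added steps. Put $v=\tau/m\leq0.1$ and $a=e^v$. Expand each summand
of $E'$ by~\eqref{eq:cut}. At most $m$ of the product terms are nonzero,
and each of these equals $(a-1)(g(a)-\frac12)>0$. Hence
\[
 \frac{E'}m\leq f(a,a)-\lambda v
 =e^v-1-v+\mu\Bigl(\frac v2-\tanh\frac v2\Bigr)\leq0.6\,v^2.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorems}\label{sec:assembly}

Write $r_+=\max(r,0)$.

\begin{proposition}[Block bound]\label{prop:block}
Every block of length $L$ has $E\geq-\gamma\,(L-\ell+1)_+$.
\end{proposition}
\begin{proof}
Induct on $L$, and take a minimizer by Lemma~\ref{lem:exist}. If it has
a cut point, apply Lemma~\ref{lem:cut} and the induction hypothesis.
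This suffices because $L\mapsto(L-\ell+1)_+$ is superadditive.
A block without cut points is either alternating or a constant block
of length one. The constant block has $E=0$. For an alternating
minimizer, apply Proposition~\ref{prop:positive}, \ref{prop:vasc},
or~\ref{prop:shapiro}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $x$ has a cut point, cut at all of them. Each zigzag lies within one
of the resulting blocks, and a block of length $L$ contains exactly
$(L-\ell+1)_+$ zigzags of length $\ell$. Lemma~\ref{lem:cut} and
Proposition~\ref{prop:block} give $F(x)\geq-\gamma Z_\ell(x)$.

If $x$ has no cut point, then $Z_\ell(x)=n$. The block made of $h$
periods has length $hn$ and energy $hF(x)+O(1)$. Apply
Proposition~\ref{prop:block}, divide by $h$, and let $h\to\infty$.

For optimality, take the block $(1,0,\lambda^{-1},0,\ldots,0,\lambda^{-z})$.
By~\eqref{eq:split}, its energy is $\frac12-2z\gamma$. Close it by
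Lemma~\ref{lem:close}, with $m$ so large that $F<1-2z\gamma$. Adding a
small positive constant to all entries preserves this bound. None of
the added steps is an ascent, so $Z_\ell\leq2z$. Letting $z\to\infty$
excludes every constant below $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patterns}]
If $\sigma$ has no zigzag of length $\ell$, apply Theorem~\ref{thm:main}.
Otherwise, place the matching block from Lemma~\ref{lem:examples} on
such a zigzag. At least $280$ descents of $\sigma$ lie outside the zigzag
and its two adjacent steps. Give $280$ of them the ratio $e^{\tau/280}$,
and give all other steps outside the zigzag the ratio $1$. Since
$0<\tau<2$, Lemma~\ref{lem:close} gives
\[
 F(x)<-0.009+\frac{2.4}{280}<0.
\]
The tuple $x$ satisfies the inequalities of $\sigma$ weakly and has no
two adjacent zeros. For any $x^*\in\Omega_\sigma$ and $\varepsilon>0$,
the tuple $x+\varepsilon x^*$ lies in $\Omega_\sigma$. By continuity,
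$F(x+\varepsilon x^*)<0$ when $\varepsilon$ is small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:peaks}]
By Theorem~\ref{thm:main}, a counterexample has a zigzag of length
$\ell$. If $n\geq\ell$, the signs of the nonzero steps change at least
$\ell$ times around the cycle, so there are at least $\ell/2$ peaks.
If $n<\ell$, the whole cycle alternates and $n$ is even. The Vasc
inequality holds for $n=4$ (see~\cite{guo9}), and Shapiro's inequality
holds for even $n\leq12$~\cite{gl,bm}. Only the excluded case $S_{14}$
remains.

For $n\geq308$, take a zigzag of length $\ell$ followed by $n-\ell$
descents. This pattern has $\ell/2$ peaks and at least $300$ descents,
so Theorem~\ref{thm:patterns} supplies a counterexample.
\end{proof}

\section{Discussion}

The thresholds come from a balance between two quantities. Each step
through a stretch of alternating zeros can lower the energy by $\gamma$,
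while entering and leaving that stretch has a fixed cost. The least cost
lies between $5\gamma_C$ and $6\gamma_C$ for the Vasc sum, and between
$15\gamma_S$ and $16\gamma_S$ for the Shapiro sum. A tuple that alternates
around the whole cycle has zigzags of every length. This is why
Shapiro's inequality can fail at $n=14$.

A rank word determines a pattern. Theorem~\ref{thm:main} therefore
proves the Vasc inequality, in every length, on the cone of each rank
word without a zigzag of length six. Theorem~\ref{thm:patterns} shows
that comparisons of adjacent variables can give no more once there are
$300$ descents. It does not decide the individual rank words within a
pattern that carries a counterexample.

We have not optimized the number $300$, but some hypothesis is needed.
For $n=11$ there are patterns with zigzags of length six, and the Vasc
inequality holds on them by~\cite{xuyu,guo11}. That fact does not follow
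from Theorem~\ref{thm:main}.

\end{document}
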